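# FULL NEWTON STEPS NEAR A WEIGHTED PATH: THE EXPONENT 1/8 FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achache's weighted-path-following method solves a monotone linear complementarity problem (LCP) in $O(\sqrt{\sigma_c n})$ full Newton steps per digit, where $\sigma_c$ is the ratio of the largest to the smallest squared weight. We let the targets be chosen freely on the weighted path, and require the iterates to stay within a constant factor (at least 2) of the corresponding centers. In every fixed dimension $n\ge4$, the best choice takes $\Theta(\sigma_c^{1/8})$ steps in the worst case to divide the gap by 100. For nonincreasing targets, the lower bound also holds for the classical Newton direction, in dimension 5. Finally, we give problems with equal weights on which full square-root steps need $\Omega(n^{1/10}/\ln^{1/5}n)$ iterations without any neighborhood condition, while $O(\sqrt{\ln n})$ classical steps suffice.

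*Mathematics Subject Classification.* 90C33, 90C51.

*Key words and phrases.* Linear complementarity problem, Weighted path, Full Newton step, Lower bound.

## 1. Introduction

Darvay [5] obtained a weighted-path-following method for linear optimization by applying Newton's method to the equation $\sqrt{xy}=w$. Achache [1] extended it to the monotone LCP, with the iteration bound $O(\sqrt{\sigma_c n}\,\ln((x^0)^Ty^0/\epsilon))$. The weight ratio $\sigma_c$ can be arbitrarily large even when $n$ is small. Methods which leave the weighted path can reduce the dependence on $\sigma_c$ to a logarithm [8, 9]. We ask how far it can be reduced if the path and the full steps are kept.

The lower bounds of [2, 4, 7] count the line segments needed to approximate a central path, and they require a growing dimension (see also [3]). Our obstruction is of another kind. In our examples of fixed dimension, the relevant arc of the path is approximated by a bounded number of segments. However, it lies in a hyperplane which the Newton steps do not preserve, and a coordinate of small weight detects the deviation.

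For full steps whose iterates stay within a constant factor of the path, this gives the lower bound $\Omega(\sigma_c^{1/8})$ already for $n=4$. We also show that suitable targets attain the exponent $1/8$ on every strictly feasible monotone LCP, with a constant exponential in $n$. This upper bound is an existence result, since the targets are chosen from the exact path. It builds on the predictor-corrector scheme [12], on counting steps by an integral along the path [15], and on the use of algebraic degree to bound such integrals [6].

The closest earlier lower bound that depends on the search direction is that of Todd and Ye [14], of order $n^{1/3}$ for a class of long-step primal-dual methods. Our last theorem has a smaller exponent, but it compares two directions on one problem. To our knowledge, it is the first polynomial separation between Darvay's direction and the classical one.

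Section 2 states the problem. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 treats the classical direction, and Section 6 concludes.

**1.1. Notations.** Products, quotients, inequalities and functions of vectors are taken coordinatewise. The vector of ones is $e$, and $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. For a pair $(x,y)>0$ we put
$$v=\sqrt{xy},\qquad d=\sqrt{x/y},\qquad s=\frac{x+y}2,\qquad r=\frac{x-y}2,$$
so that $v^2=s^2-r^2$. A superscript $+$ marks the value after a step, and $\Delta$ marks an increment.

## 2. The LCP and the statement of the problem

The LCP asks for $x,y\ge0$ with $y=Mx+q$ and $x^Ty=0$. As in [1], we assume the following.

**Assumption 1.** The set $\mathcal F^0=\{(x,y)>0: y=Mx+q\}$ is not empty.

**Assumption 2.** The problem is monotone, that is, $\xi^TM\xi\ge0$ for all $\xi\in\mathbb R^n$.

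For each $w>0$ there is then a unique center $(x(w),y(w))\in\mathcal F^0$ with $x(w)y(w)=w^2$, and it is a $C^\infty$ function of $w$ [1, Proposition 3.1 and Theorem 3.2]. The Newton direction of [1] for the target $w$ is defined by
$$M\Delta x=\Delta y,\qquad d^{-1}\Delta x+d\,\Delta y=2(w-v). \tag{1}$$
A full step therefore has the form
$$x^+=dw(e+\rho),\qquad y^+=d^{-1}w(e-\rho) \tag{2}$$
for some vector $\rho$. It is strictly feasible exactly when $\|\rho\|_\infty<1$, and then
$$v^+=w\sqrt{e-\rho^2}\le w,\qquad \ln d^+=\ln d+\operatorname{artanh}\rho. \tag{3}$$
The second equation in (1) can also be written as
$$ss^+-rr^+=vw. \tag{4}$$

We study the algorithm of [1] with a free choice of targets.

**Algorithm 2.1.** Let $(x^0,y^0)\in\mathcal F^0$, $w^0=\sqrt{x^0y^0}$ and $\epsilon>0$.

> **begin**
> $k:=0$; $\tau_0:=1$;
> **while** $(x^k)^Ty^k>\epsilon$ **do begin**
> choose $\tau_{k+1}\in(0,1]$;
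> solve (1) at $(x^k,y^k)$ with $w=\tau_{k+1}w^0$;
> $(x^{k+1},y^{k+1}):=(x^k+\Delta x,\,y^k+\Delta y)$; $k:=k+1$;
> **end**
> **end.**

The method of [1] is the case $\tau_k=(1-\theta)^k$. (Its iteration bound corresponds to $\theta=1/(5\sqrt{\sigma_cn})$; we read the printed default $(\sigma_cn)^{-1/5}$ as a misprint.) Here and below $\sigma_c=\max(w^0)^2/\min(w^0)^2$.

A run is *feasible* if all its iterates lie in $\mathcal F^0$. For $C\ge1$, a point is *$C$-close* to the center of $w$ if
$$C^{-1}x(w)\le x\le Cx(w),\qquad C^{-1}y(w)\le y\le Cy(w).$$
A run is $C$-close if each $(x^k,y^k)$ is $C$-close to the center of $\tau_kw^0$. Multiplicative neighborhoods of this type are used in [4]. The following standard inequality compares them with the proximity measure $\sigma(v,w)=\|v-w\|/\min(w)$ of [1].

**Lemma 2.2.** *Let $(x,y)\in\mathcal F^0$, $w>0$ and $f=\ln d-\frac12\ln(x(w)/y(w))$. Then*
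$$2\sum_i v_iw_i(\cosh f_i-1)\le\|v-w\|^2. \tag{5}$$
*In particular, if $\sigma(v,w)\le1/2$, then $(x,y)$ is $4$-close to the center of $w$.*

*Proof.* Expanding $(x-x(w))^T(y-y(w))\ge0$ gives (5). If $\sigma(v,w)\le1/2$, then $w/2\le v\le3w/2$. Hence $\cosh f_i\le5/4$, that is, $|f_i|\le\ln2$. It remains to note that $x/x(w)=(v/w)\exp f$ and $y/y(w)=(v/w)\exp(-f)$. ■

Our problem is to find the least number of steps of a $C$-close run in the worst case.

## 3. A lower bound in dimension four

We define problems by giving each $r_i$ as an affine function of $s_1,\dots,s_{i-1}$. Since $s_i=x_i-r_i$ and $y_i=x_i-2r_i$, this determines $q$ and a unit lower triangular matrix $M$. The centers are obtained recursively from $s_i=\sqrt{r_i^2+w_i^2}$, so Assumption 1 holds. Assumption 2 means that all increments satisfy $\|\Delta r\|\le\|\Delta s\|$.

The basic *block* has three coordinates of equal weight, with
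$$r_1=1,\qquad r_2=s_1,\qquad r_3=1/\sqrt2.$$
Put $S=\sqrt2\,s_3$ and $\zeta=S-s_2$. Then
$$s_1^2=1+v_1^2,\qquad s_2^2=1+v_1^2+v_2^2,\qquad S^2=1+2v_3^2. \tag{6}$$
Thus $\zeta=0$ along the whole path $v_1=v_2=v_3$. By (4), a full step with target $(\tau,\tau,\tau)$ satisfies
$$s_1s_1^+=1+\tau v_1,\qquad s_2s_2^+=1+\tau(v_1+v_2),\qquad SS^+=1+2\tau v_3. \tag{7}$$

In the next two lemmas we consider a feasible run on the block, started at $v=(1,1,1)$. By (3) and (6), all iterates satisfy $0<v_i\le1$ and $s_1,s_2,S\in(1,\sqrt3\,]$. We first show that a step can keep $\zeta$ small only if $v_1$ and $v_2$ nearly agree.

**Lemma 3.1.** *If a step satisfies $|\zeta|\le\eta$ and $|\zeta^+|\le\eta$, then $|v_1-v_2|\le9\sqrt\eta$.*

*Proof.* Let $V=\sqrt{(v_1^2+v_2^2)/2}$. If $V^2\le4\eta$, then $(v_1-v_2)^2\le2V^2\le8\eta$ and we are done. Suppose that $V^2>4\eta$. From (6),
$$|v_3^2-V^2|=\tfrac12|S^2-s_2^2|\le2\eta.$$
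Hence $v_3\ge V/\sqrt2$ and $|V-v_3|\le2\eta/V$. Since $S^+>1$, (7) gives $2\tau v_3>S-1=2v_3^2/(S+1)$, so
$$\tau>\frac{v_3}{1+\sqrt3}>\frac V4.$$
Again by (7),
$$\tau(2v_3-v_1-v_2)=SS^+-s_2s_2^+=S\zeta^++s_2^+\zeta\le4\eta.$$
It follows that $2V-v_1-v_2\le20\eta/V$. As $v_1+v_2\le2V$, we obtain
$$(v_1-v_2)^2=(2V+v_1+v_2)(2V-v_1-v_2)\le80\eta.\qquad■$$

The equation $v_1=v_2$ describes the hyperbola $2s_1^2-s_2^2=1$. Newton steps which stay near it must be short.

**Lemma 3.2.** *Suppose that $|v_1^k-v_2^k|\le\beta$ for $0\le k<K$, and that $(v_1^K)^2+(v_2^K)^2\le1/25$. Then $K\ge1/(40\sqrt\beta)$.*

*Proof.* Put $R=s_2/s_1$ and $G=v_1^2-v_2^2$, so that $|G|\le\min\{1,\,2|v_1-v_2|\}$. By (6) and (7), each of the $K$ steps satisfies
$$\begin{aligned}2(s_1s_1^+)^2(\Delta R)^2&=(2s_1s_1^+-s_2s_2^+)^2-(2s_1^2-s_2^2)\big(2(s_1^+)^2-(s_2^+)^2\big)\\&=\big(1+\tau(v_1-v_2)\big)^2-(1+G)(1+G^+)\\&\le3|v_1-v_2|+2|G|+|G^+|\le7\beta+|G^+|.\end{aligned}$$
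In every step but the last we have $|G^+|\le2\beta$, so $|\Delta R|\le2.2\sqrt\beta$. In the last step we have $|G^+|\le1/25$, so $|\Delta R|\le2.2\sqrt\beta+0.142$.

Since $R^2=1+v_2^2/s_1^2$, the initial value of $R$ is $\sqrt{3/2}>1.224$ and its final value is at most $1.02$. Therefore $2.2K\sqrt\beta\ge0.06$. ■

We now add the coordinate $r_4=\zeta/2$. The resulting data are
$$M=\begin{pmatrix}1&0&0&0\\-2&1&0&0\\0&0&1&0\\-1&1&-\sqrt2&1\end{pmatrix},\qquad q=\begin{pmatrix}-2\\2\\-\sqrt2\\2\end{pmatrix}. \tag{8}$$
This problem is monotone, because $\|\Delta r\|^2=(\Delta s_1)^2+(\Delta\zeta)^2/4$ and
$$(\Delta\zeta)^2\le3\big((\Delta s_2)^2+(\Delta s_3)^2\big). \tag{9}$$
For $n>4$ we append the equations $y_i=x_i$, $5\le i\le n$.

**Theorem 3.3.** *Let $n\ge4$, $\sigma_c\ge n$ and $\delta=\sigma_c^{-1/2}$. Start Algorithm 2.1 on this problem at the center of $w^0=(1,1,1,\delta,\dots,\delta)$. Every $C$-close run which divides the gap by $100$ has at least*
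$$\frac1{120}\left(\frac{\sigma_c}{C^2}\right)^{1/8}$$
*steps.*

*Proof.* On the path we have $\zeta=0$, and hence $x_4=y_4=\tau\delta$. Thus every iterate satisfies $|\zeta|=|x_4-y_4|\le C\delta$. By Lemma 3.1, every iterate except possibly the last has $|v_1-v_2|\le9\sqrt{C\delta}$. The initial gap is at most $4$, so the final gap is at most $1/25$. Lemma 3.2 gives $K\ge(C\delta)^{-1/4}/120$. ■

**Remark 3.1.** The targets need not decrease, and closeness is used only through $x_4,y_4\le C\delta$. After the coordinates of weight $\delta$ are divided by $\delta$, the arc $1/10\le\tau\le1$ of the path does not depend on $\delta$. So a polygon with $O(1)$ sides follows it within a factor $2$.

**Remark 3.2.** If all iterates satisfy $\sigma(v^k,\tau_kw^0)\le1$, then $|v_1-v_2|\le2\delta$, and Lemma 3.2 gives $\Omega(\sigma_c^{1/4})$ steps. The exponent $1/8$ can therefore be attained only outside the neighborhood of [1].

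## 4. The convergence analysis and the matching upper bound

We return to an arbitrary problem satisfying Assumptions 1 and 2. Let $(x(t),y(t))$ be the center of $\exp(t)w^0$, and put $u(t)=\frac12\ln(x(t)/y(t))$. Then $x'=x(e+u')$ and $y'=y(e-u')$.

Let $\lambda=w^0/\min(w^0)\ge e$. We use the two norms
$$\|f\|_\lambda=\|\lambda f\|,\qquad [f]=\Big(\sum_i\lambda_if_i^2\Big)^{1/2}.$$
They satisfy $\|f\|_\infty\le[f]\le\|f\|_\lambda$ and $\|f^2\|_\lambda\le[f]^2$. The first lemma compares a Newton step with the tangent to the path.

**Lemma 4.1.** *Let a point of $\mathcal F^0$ satisfy $\ln d=u(t)+f$. Let $h\ge0$ and $g=(1-\exp h)u'(t)$, and suppose that $\|f\|_\infty,\|g\|_\infty\le1$. Then the step (2) with target $w=\exp(t-h)w^0$ satisfies*
$$\|\rho-g+f\|_\lambda\le2\|f^2\|_\lambda+2\|fg\|_\lambda.$$

*Proof.* The point $(\tilde x,\tilde y)=(x(t),y(t))-(1-\exp(-h))(x'(t),y'(t))$ satisfies $\tilde y=M\tilde x+q$. We have $\tilde x=dw(A+B)$ and $\tilde y=d^{-1}w(A-B)$, where
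$$A=\cosh f-g\sinh f,\qquad B=g\cosh f-\sinh f.$$
The inequality $(x^+-\tilde x)^T(y^+-\tilde y)\ge0$ says that $\|\rho-B\|_\lambda\le\|A-e\|_\lambda$. The claim follows from the coordinatewise bounds $|A-e|\le f^2+2|fg|$ and $|B-g+f|\le f^2$. ■

Put $\gamma=1/400$ and
$$\Phi(t)=\sum_i\lambda_i\big(1+u_i'(t)^4+u_i''(t)^2\big).$$
An interval $I$ is called *short* if $|I|^4\max_I\Phi\le\gamma^2$. Two steps suffice to cross such an interval.

**Lemma 4.2.** *Let $[t-h,t]$ be short, and let a point of $\mathcal F^0$ satisfy $\|\ln d-u(t)\|_\lambda\le\gamma$. Take two full steps with target $w=\exp(t-h)w^0$. Both new iterates are strictly feasible and $2$-close to the center of $w$. The second satisfies $\|\ln d-u(t-h)\|_\lambda\le\gamma$.*

*Proof.* We use the notation of Lemma 4.1. Since $\Phi\ge1$, we have $h\le1/20$ and $|g|\le2h|u'(t)|$. Hence $[g^2]\le4\gamma$ and $\|g\|_\infty\le0.1$.

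In the first step $\rho=g-f+p$, where $\|p\|_\lambda\le2\gamma^2+0.2\gamma\le\gamma$. Thus $\|\rho\|_\infty\le0.105$ and $[\rho^2]\le8\gamma+8\gamma^2\le9\gamma$. By (3), the new error $\bar f=\ln d^+-u(t-h)$ equals
$$\big(u(t)-hu'(t)-u(t-h)\big)+\big(g+hu'(t)\big)+p+(\operatorname{artanh}\rho-\rho).$$
Each of these four terms is at most $\gamma$ in the norm $[\,\cdot\,]$:

- By Taylor's formula and the Cauchy–Schwarz inequality, the square of the $i$-th coordinate of the first term is at most $h^3\int_{t-h}^t(u_i'')^2$.
- The second term is at most $h^2|u'(t)|$ in absolute value, and $(u_i')^2\le1+(u_i')^4$.
- The third term was bounded above.
- The fourth term is at most $|\rho|^3$ in absolute value, and $[\rho^3]\le0.105\cdot9\gamma$.

Therefore $[\bar f]\le4\gamma$ and $\|\bar f^2\|_\lambda\le16\gamma^2$.

For the second step we apply Lemma 4.1 at the parameter $t-h$ with an unchanged target, so that $g=0$. It gives $\bar\rho=-\bar f+\bar p$ with $\|\bar p\|_\lambda\le32\gamma^2$, and so $[\bar\rho]\le5\gamma$. The new error is $\bar p+\operatorname{artanh}\bar\rho-\bar\rho$. Its norm $\|\cdot\|_\lambda$ is at most $32\gamma^2+125\gamma^3\le\gamma$.

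Finally, after the first step the ratios $x^+/x(w)$ and $y^+/y(w)$ equal $\sqrt{e-\rho^2}\exp(\pm\bar f)$, and their coordinates lie in $[1/2,2]$. The same argument applies after the second step. ■

It remains to count the short intervals. We use Milnor's theorem [11]: the common zero set in $\mathbb R^m$ of polynomials of degree at most $k$ has at most $k(2k-1)^{m-1}$ connected components.

**Lemma 4.3.** *Every interval of length $1$ is a union of at most $2^{O(n)}\sigma_c^{1/8}$ consecutive short intervals.*

*Proof.* Put $\Lambda=\|\lambda\|\le\sqrt{n\sigma_c}$, $L_i=\Lambda/\lambda_i\ge1$ and $\phi=\Phi^{1/4}$.

We first bound the derivatives. The inequalities $(x')^Ty'\ge0$ and $(x''-x')^T(y''-y')\ge0$ give
$$\|u'\|_\lambda\le\Lambda,\qquad\|u'+u''\|_\lambda\le\|(u')^2\|_\lambda\le\Lambda^2.$$
Hence $|u_i'|\le L_i$ and $\Phi\le6\Lambda^4$, so $1\le\phi\le2\Lambda$. If $|t-\bar t|\le1$, then (5) gives $\cosh(u_i(t)-u_i(\bar t))\le1+L_i^2$, and therefore
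$$|u_i(t)-u_i(\bar t)|\le2\ln(2L_i). \tag{10}$$

Next we bound the number of sign changes. Regard $\tau,x,y,u',u'',u'''$ as unknowns, subject to
$$y=Mx+q,\qquad xy=\tau^2(w^0)^2,\qquad y^{(j)}=Mx^{(j)}\quad(j=1,2,3).$$
Here $x^{(j)}$ and $y^{(j)}$ are the polynomials obtained by formally differentiating $x'=x(e+u')$ and $y'=y(e-u')$. For each coordinate $\xi$ of $(\tau,x,y)$ we impose $\xi>0$ by an equation $\xi a^2=1$ in a new unknown $a$.

In the $j$-th derivative equation, $u^{(j)}$ occurs linearly with the nonsingular matrix $\operatorname{diag}(y)+M\operatorname{diag}(x)$. Thus the system describes exactly the path and its derivatives. Adding any one of the equations $u_i'=0$, $u_i''=0$ or $\Phi'=0$ gives a system of degree at most $4$ in $O(n)$ unknowns. By Milnor's theorem, the zero set of each of these functions of $t$ has at most $2^{O(n)}$ components. So the given interval splits into $2^{O(n)}$ pieces on which none of them changes sign.

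On such a piece $I$, (10) and the bound $|u_i'|\le L_i$ give
$$\int_I|u_i'|\le2\ln(2L_i),\qquad\int_I\frac{|u_i''|}{1+|u_i'|}\le\ln(2L_i).$$
We also have $2|u_i''|^{1/2}\le1+|u_i'|+|u_i''|/(1+|u_i'|)$ and $\ln(2L_i)=O(L_i^{1/4})$. Consequently
$$\int_I\phi\le\sum_i\lambda_i^{1/4}\int_I\big(1+|u_i'|+|u_i''|^{1/2}\big)=O(n\Lambda^{1/4}).$$

As $\phi$ is monotone on $I$, we can cut $I$ into at most $2+\log_2\Lambda$ parts on which $\max\phi\le2\min\phi$. Each part $J$ splits into $\lceil20|J|\max_J\phi\rceil\le1+40\int_J\phi$ equal short intervals. Each piece thus contributes $O(n\Lambda^{1/4})$ intervals, which proves the lemma. ■

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, let $(x^0,y^0)\in\mathcal F^0$ and let $0<\epsilon<(x^0)^Ty^0$. Then Algorithm 2.1 has a $2$-close run with nonincreasing targets which stops after at most*
$$2^{O(n)}\,\sigma_c^{1/8}\left\lceil\ln\frac{(x^0)^Ty^0}{\epsilon}\right\rceil$$
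*steps.*

*Proof.* Initially $\ln d=u(0)$. Divide $[-1,0],[-2,-1],\dots$ into short intervals by Lemma 4.3, and cross them in turn by Lemma 4.2. By (3), the gap at the parameter $t$ is at most $\exp(2t)(x^0)^Ty^0$. ■

Theorems 3.3 and 4.4 together give the exact order.

**Corollary 4.5.** *Fix $n\ge4$ and $C\ge2$. Consider the least number of steps of a $C$-close run which divides the gap by $100$. Its maximum over all monotone LCPs of dimension $n$ and all strictly feasible starting points with ratio $\sigma_c$ is $\Theta(\sigma_c^{1/8})$ as $\sigma_c\to\infty$.*

## 5. Comparison with the classical search direction

Direction (1) is the case $\varphi(t)=\sqrt t$ of the family in [1, 5]. The classical choice $\varphi(t)=t$ gives
$$M\Delta x=\Delta y,\qquad y\Delta x+x\Delta y=w^2-xy. \tag{11}$$
We first show that, for nonincreasing targets, this direction does not lower the worst-case exponent. The example uses an arc of a twisted cubic.

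**Theorem 5.1.** *There is a monotone LCP of dimension $5$ which has, for every $\sigma_c\ge1$, a starting point with ratio $\sigma_c$ and the following property. For each fixed $C$, every $C$-close run with direction (11) and nonincreasing targets needs $\Omega(\sigma_c^{1/8})$ full steps to divide the gap by $100$.*

*Proof. The problem.* Write $x=(z,x_5)$ with $z=(T,a,b,c)$. Put $\ell(z)=b+c-a$ and $\zeta=\ell(z)-3/2$, and define
$$y=(T,\ c-T-\zeta,\ T+a+\zeta,\ T-b+\zeta,\ x_5-\zeta).$$
This problem is monotone, since
$$x^TMx=\big(T+\tfrac12\ell(z)\big)^2+\big(x_5-\tfrac12\ell(z)\big)^2+\tfrac12(a^2+b^2+c^2).$$

Let $w^0=(1,1,1,1,\delta)$ with $\delta=\sigma_c^{-1/2}$. For $0<\tau\le1$ there is a unique $g\in(0,1]$ for which
$$z=\tau\Big(1,\ g,\ \frac1{1+g},\ 1+\frac1g\Big)$$
satisfies $\zeta=0$. Together with $x_5=\tau\delta$, this point is the center of $\tau w^0$. Its coordinates are at most $5/2$, and the starting point has $z^0=(1,1,\frac12,2)$.

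Consider a run of $K$ steps as in the statement, and put $\eta=C\delta$. Its iterates are bounded and satisfy $|\zeta|\le\eta$. All implied constants below depend only on $C$. We may assume that $\eta$ is sufficiently small, since the claim is trivial otherwise.

*The steps.* The first coordinate satisfies $T_{k+1}=(T_k^2+\tau_{k+1}^2)/(2T_k)$. Hence $T_k\ge\tau_k\ge\tau_{k+1}$, and
$$T_k/2\le T_{k+1}\le T_k. \tag{12}$$
Define $P(z)=(-a,\,b-T,\,T)$ and $Q(z)=(T,\,b,\,T-c)$. Their cross product is
$$F(z)=\big(c(T-b)-T^2,\ \ T^2-a(c-T),\ \ T^2-b(T+a)\big).$$
Put $F_k=F(z^k)$ and $D_k=z^{k+1}-z^k$. We subtract the first coordinate of the second equation in (11) from the next three. As $F$ is homogeneous and quadratic, this yields
$$F'(z^k)D_k=-F_k+O(\eta),\qquad F_{k+1}=F(D_k)+O(\eta). \tag{13}$$
We also have $\ell(D_k)=O(\eta)$.

The solutions of $F'(z^0)D=0$, $\ell(D)=0$ are the multiples of $(3,5,1,4)$, and $F(3,5,1,4)\ne0$. Let $T(D)$ denote the first coordinate of $D$. By homogeneity and compactness, there is a ball $U$ about $z^0$, contained in $\{T\ge1/2\}$, such that for all $z\in U$ and $D\in\mathbb R^4$
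$$\|D\|=O\Big(\min\big\{|T(D)|,\ \|F(D)\|^{1/2}\big\}+\|F'(z)D\|+|\ell(D)|\Big). \tag{14}$$

*Claim.* For a sufficiently large constant $H$, if $1\le k<K$, $z^{k-1}\in U$ and $\|F_{k-1}\|\le H\sqrt\eta$, then $\|F_k\|\le H\sqrt\eta$.

Suppose that $\|F_k\|>H\sqrt\eta$. Put $f=F_k/\|F_k\|$ and $\omega=\eta/\|F_k\|$. Then $\eta=O(\omega)$ and $\omega<\|F_k\|/H^2$. Consider the linear forms
$$f^TP(z)=(f_3-f_2)T-f_1a+f_2b,\qquad f^TQ(z)=(f_1+f_3)T+f_2b-f_3c.$$
Comparing coefficients shows that they are independent for every $f\ne0$. Both vanish at $z^k$, whereas $\ell(z^k)\ge1$. So the map $E=(f^TP,f^TQ,\ell)$ from $\mathbb R^4$ to $\mathbb R^3$ is onto. By compactness it has a right inverse of norm $O(1)$. Let $\nu$ be a unit vector spanning its kernel.

Differentiating the identities $P^TF=Q^TF=0$ at $z^k$ in the direction $D_k$, and using (13), we get $E(D_k)=O(\omega)$. Evaluating the same identities at $D_{k-1}$, we get $E(D_{k-1})=O(\omega)$. Therefore
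$$D_{k-1}=\alpha\nu+O(\omega),\qquad D_k=\beta\nu+O(\omega)$$
for some real $\alpha,\beta$. Moreover, (13) gives
$$F'(z^k)D_{k-1}=F'(z^{k-1})D_{k-1}+2F(D_{k-1})=2F_k-F_{k-1}+O(\eta).$$
With $\psi=f^TF'(z^k)\nu$ we obtain
$$\alpha\psi=2\|F_k\|-f^TF_{k-1}+O(\omega),\qquad\beta\psi=-\|F_k\|+O(\omega).$$

Since $\|F_{k-1}\|<\|F_k\|$, for large $H$ the ratio $\beta/\alpha$ lies in $[-2,-1/4]$. Hence $D_k=(\beta/\alpha)D_{k-1}+O(\omega)$ with a negative coefficient. But $T(D_{k-1})\le0$ and $T(D_k)\le0$ by (12). This forces $|T(D_{k-1})|=O(\omega)=O(\sqrt\eta)$.

Now (14) gives $\|D_{k-1}\|=O(H\sqrt\eta)$, and (13) gives $\|F_k\|=O(H^2\eta)$. For fixed $H$ and small $\eta$ this is a contradiction, and the claim is proved.

*The number of steps.* The final gap is at most $1/20$. Hence $T_K<1/4$, and by (12) we have $z^{K-1}\notin U$. Since $F_0=0$, the claim applies to every step up to the first exit from $U$. By (13) and (14), these steps have length $O(\eta^{1/4})$. Thus $K=\Omega(\eta^{-1/4})=\Omega(\sigma_c^{1/8})$. ■

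On a given problem, however, the two directions can behave very differently. In the last theorem all weights are equal and no closeness is required. The neighborhood is replaced by a chain of coordinates whose matrix is, up to signs, Murty's triangular matrix [13]. As in [7], repetition takes the place of large weights.

**Theorem 5.2.** *For every sufficiently large $n$ there is a monotone LCP of dimension $n$ with the following properties, when the starting point is the center of $w^0=e$.*

*1) Every feasible run of Algorithm 2.1 needs $\Omega(n^{1/10}/\ln^{1/5}n)$ steps to divide the gap by $100$.*

*2) With direction (11) and a fixed update parameter, the run is feasible and reaches any gap $\epsilon\le n/2$ in $O(\sqrt{\ln n}\,\ln(n/\epsilon))$ full steps.*

*Proof.* Write $n=3N+m$ with $\log_2n\le m<\log_2n+3$. For large $n$ we have $N\ge n/4$. Take $N$ copies of the block of Section 3, and let $\zeta^{(l)}$ be the value of $S-s_2$ in the $l$-th copy. Append $m$ coordinates defined by
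$$\hat r_1=\frac1{2\sqrt N}\sum_{l=1}^N\zeta^{(l)},\qquad\hat r_{j+1}=\hat s_j-2^{m-j}\quad(1\le j<m).$$
The problem is monotone by (9) and the Cauchy–Schwarz inequality. For either direction, the step in a block does not depend on the other coordinates. So all blocks have the same iterates, and $\hat r_1=\sqrt N\,\zeta/2$.

1) By (3), every iterate satisfies $|\hat r_j|<\hat s_j\le|\hat r_j|+1$. Since $|\zeta|<1$, we have $|\hat r_1|\le2^m$. Induction gives $|\hat r_j|\le2^{m-j+1}+j-1$, and hence $0<\hat s_m\le m+2$.

If $\hat r_j\hat r_j^+<0$, then (4) gives $\hat s_j\hat s_j^+<\hat v_j\le\hat s_j$, so $|\hat r_j^+|<1$. In all cases, therefore,
$$|\Delta\hat s_j|\ge\big||\hat r_j^+|-|\hat r_j|\big|-1\ge|\Delta\hat r_j|-3.$$
As $\Delta\hat r_{j+1}=\Delta\hat s_j$, every step satisfies $|\Delta\hat r_1|\le|\Delta\hat s_m|+3m\le6m$.

Initially $\zeta=0$. Throughout a run of $K$ steps we thus have $|\zeta|\le\eta$, where $\eta=12mK/\sqrt N$. If the final gap is at most $n/100$, then each block ends with $v_1^2+v_2^2\le1/25$. Lemmas 3.1 and 3.2 give $K\ge\eta^{-1/4}/120$, that is,
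$$K^5\ge\frac{\sqrt N}{12\cdot120^4\,m}.$$

2) For direction (11), equation (4) is replaced by $2(ss^+-rr^+)=w^2+v^2$. In a block this gives
$$2s_2s_2^+=1+2\tau^2+s_2^2,\qquad2SS^+=1+2\tau^2+S^2.$$
Hence $\zeta$ remains zero. The run therefore splits into independent classical runs on monotone problems of dimension at most $m$, namely the blocks and the chain with $\hat r_1=0$.

We apply the usual short-step argument [10] to each of them. Put $\mu=\tau^2$ and $\mu^+=(1-1/(8\sqrt m))\mu$. If $\|xy-\mu e\|\le\mu/4$, then $\|\mu^+e-xy\|\le3\mu/8$, and monotonicity gives
$$\|\Delta x\Delta y\|\le\frac12\left\|\frac{\mu^+e-xy}{v}\right\|^2\le\frac{3\mu}{32}\le\frac{\mu^+}4.$$
For $0\le\alpha\le1$, the products $(1-\alpha)xy+\alpha\mu^+e+\alpha^2\Delta x\Delta y$ along the step are then positive. So the full step is strictly feasible, and $\|x^+y^+-\mu^+e\|\le\mu^+/4$. The total gap is always at most $5n\mu/4$, and $\lceil8\sqrt m\ln(5n/(4\epsilon))\rceil$ steps suffice. ■

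## 6. Conclusion

We have considered full Newton steps whose iterates stay within a constant factor of the weighted path. In every fixed dimension $n\ge4$, the factor $\sigma_c^{1/2}$ of [1] can be replaced by $\sigma_c^{1/8}$, and by nothing of smaller order, through the choice of the targets. For nonincreasing targets the classical direction obeys the same lower bound in dimension 5, although it is faster by a power of $n$ on the problems of Theorem 5.2.

We have not determined the best joint dependence on $\sigma_c$, $n$ and $\epsilon$. We also leave open the exponent in fixed dimension when damped steps are allowed, or when only feasibility is required.
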